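# Prediction regions through nonparametric inverse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse regression predicts a response of small dimension $L$ from $D$ covariates by modelling the covariates given the response. We study it when the covariates are conditionally independent and abundantly informative, and their $D$ conditional laws are unknown, unrelated to one another, and possibly nonlinear and non-Gaussian. For Hölder smoothness $s>1$, we prove that valid prediction regions asymptotically as small as those of an oracle can be built from $N$ observations if and only if $N/D^{L/(2s)}\to\infty$. More precisely, we determine the minimax risk for the conditional density of the response, up to constants, for all $N$, $D$ and $s>0$. The risk does not depend on $D$ over a polynomial range of dimensions, and the exponent of the required sample size jumps at $s=1$. For $s>1$, the minimax radius of a prediction region is of order $D^{-1/2}+N^{-s/L}$. The regions are explicit and have finite-sample coverage.

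## 1 Introduction

Consider the prediction of a response $Y\in\mathbb R^L$ from covariates $X=(X^1,\dots,X^D)$, given $N$ independent examples, when $L$ is small and $D$ may be far larger than $N$. The smallest region of given conditional coverage is a level set of the conditional density $f(y\mid x)$. Under smoothness alone, estimating this density takes a sample size exponential in $D$ [13].

Variable selection helps when few covariates matter. In spectra or images, however, many covariates each carry a little information. Inverse regression [12] is designed for this situation. It models $X$ given $Y$, a regression with few inputs, and returns to the forward problem afterwards.

Devijver and Perthame [4] derived prediction regions in this framework. Their inverse model is linear and Gaussian with independent residuals. Their theory takes the covariances as known and lets $N\to\infty$ with $D$ fixed, and they propose other noise distributions as future work. The applications that motivate the method have $D\gg N$, nonlinear links and often non-Gaussian noise [3, 17].

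Several theories approach this setting. Cook, Forzani and Rothman [2] estimate sufficient reductions in parametric *abundant* regressions, where information accumulates with $D$. Oracle inequalities for mixtures of inverse regressions [16] control the inverse conditional law, with a remainder of order at least $D/N$. Posterior consistency in Bayesian inverse regression is studied in [1]. In simulation-based inference, [5, 6] give sufficient conditions for learning the posterior given fixed summary statistics. To our knowledge, the sample size needed to match the oracle has not been determined.

In this paper, we keep the conditional independence assumed in [4], take a bounded response, and drop linearity, normality and knowledge of the noise. The sample size needed is then $N\gg D^{L/(2s)}$. For a scalar response and scalar covariates with twice differentiable densities, this reads $N\gg D^{1/4}$. The bound obtained by estimating the joint law and applying Bayes' formula requires $N\gg D^{3/2}$. The model can therefore be inverted with far fewer observations than it has unknown functions.

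The reason is that errors in the $D$ fitted scores mostly average out. Only their conditional mean accumulates. This mean is a single function of the response, and each observation measures it with noise of order $D^{-1/2}$. We estimate it on a much finer scale than the individual laws and subtract it.

Recentring an inexact score is a classical idea [7, 14], and it is applied to learned scores of identically distributed observations in [10]. Undersmoothing on a separate subsample comes from semiparametric estimation [15]. Our likelihood ratio bounds follow the method of [8], and the final calibration is conformal [9, 18]. The contributions here are a general risk bound for the resulting conditional density, the minimax rates and the sharp threshold.

Section 2 describes the model and the procedure. Section 3 gives the risk bound and the minimax rate, and Section 4 treats prediction regions. Section 5 discusses the scope of the results. The remaining proofs are in Appendix A, and Appendix B illustrates the method in a simple case.

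## 2 Inverse regression model

### 2.1 Inverse regression method

Let $\mathcal Y=[0,1]^L$. The observations $(X_i,Y_i)$, $i\le N$, and the new pair $(X,Y)$ are independent, with
$$
Y\sim\pi\ \text{ on }\mathcal Y,\qquad X\mid Y=y\ \sim\ \prod_{j=1}^Dp_j(x^j\mid y).\tag{1}
$$
All the densities $\pi,p_1,\dots,p_D$ are unknown. The forward density is $f(y\mid x)\propto\pi(y)\prod_jp_j(x^j\mid y)$, and an estimator is assessed by
$$
\operatorname{Risk}(\hat f)=E\int|\hat f(y\mid X)-f(y\mid X)|\,dy .
$$
With $H^2(p,q)=1-\int\sqrt{pq}$, we assume abundance in the form
$$
\sum_{j=1}^DH^2\big(p_j(\cdot\mid y),p_j(\cdot\mid y')\big)\ge\kappa D|y-y'|^2\qquad(y,y'\in\mathcal Y).\tag{2}
$$
In the linear model of [4] with bounded standardized slopes, this amounts to $A^\top\Sigma^{-1}A\succeq cD\,I_L$. Individual covariates may be uninformative.

Put $m=\lceil s\rceil-1$. The $C^s$ norm is the maximum of the sup norms of the derivatives up to order $m$ and the $(s-m)$-Hölder constants of the derivatives of order $m$.

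**Definition 1 (Hölder model).** For $s>0$ and $d\ge1$, $\mathcal H_D$ is the set of models (1)–(2) with $X^j\in[0,1]^d$ in which $\pi$ and every function $(x,y)\mapsto p_j(x\mid y)$ are at least $1/K$ and have $C^s$ norm at most $K$.

Taking $d>1$ allows blocks of dependent covariates. The threshold will also be attained without any smoothness in $x$.

**Definition 2 (regular model).** Let $s>1$. Let $\mathcal Q$ be a set of positive conditional densities $q(x\mid y)$ on a $\sigma$-finite measure space, of class $C^1$ in $y$, with scores $g_q=\nabla_y\log q$. We call $\mathcal Q$ regular if the following hold for all $q,q'\in\mathcal Q$ and $y,y'\in\mathcal Y$.

- **(R1)** $\int g_q(x,y)q(x\mid y)\,dx=0$ and $\int e^{|g_q(x,y)|/K}q'(x\mid y')\,dx\le2$.
- **(R2)** In the space $L^2(q(\cdot\mid y))$, the ratio $\varrho(y')=q(\cdot\mid y')/q(\cdot\mid y)$ satisfies
$$\|\varrho(y')-1\|\le K|y'-y|,\qquad\|\varrho(y')-T_{q,y}(y')\|\le K|y'-y|^s,$$
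where $T_{q,y}$ is a polynomial of degree at most $m$ with coefficients in that space.
- **(R3)** Every sequence in $\mathcal Q$ has a subsequence $(q_k)$ and a limit $q\in\mathcal Q$ such that $q_k(x\mid\cdot)\to q(x\mid\cdot)$ in $C^1(\mathcal Y)$ for every $x$.

The regular model $\mathcal P_D(\mathcal Q)$ consists of the models (1)–(2) with all $p_j\in\mathcal Q$, $\pi\in C^1$, $1/K\le\pi\le K$ and $|\nabla\log\pi|\le K$.

Examples include $X^j=\mu_j(Y)+\sigma_je_j$ with Gaussian or Student noise, where $\mu_j$ ranges over a $C^s$ ball and $\sigma_j$ over a compact subset of $(0,\infty)$. Bernoulli and Poisson covariates with natural parameters in a $C^s$ ball are also covered. For $s>1$, Taylor's formula and the Arzelà–Ascoli theorem show that $\mathcal H_D$ lies in a regular model with a larger $K$.

Constants $c,C$ may depend on $s,L,d,K,\kappa,\mathcal Q$ and the level $\alpha\in(0,1)$. They never depend on $N$, $D$ or the particular model.

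### 2.2 Estimation

Split the data into three subsamples of size $n=\lfloor N/3\rfloor$. In a regular model, write $g_0=\nabla\log\pi$, $g_j=g_{p_j}$ and
$$
S(x,y)=\nabla_y\log f(y\mid x)=g_0(y)+\sum_{j=1}^Dg_j(x^j,y).
$$
The first subsample provides a rough fit.

**Definition 3 (preliminary fit).** A fit of accuracy $\varepsilon$ consists of a function $\hat g_0$ and independent random pairs of functions $(\hat p_j,\hat g_j)$, independent of the remaining data, such that for all $y,y'$,
$$
E\int e^{|\hat g_j(x,y)|/K}p_j(x\mid y')\,dx\le2,\qquad\sum_jE\|\hat p_j(\cdot\mid y)-p_j(\cdot\mid y)\|_1\le D\varepsilon,
$$
$$
|\hat g_0(y)-g_0(y)|^2+\sum_jE\int|\hat g_j(x,y)-g_j(x,y)|^2p_j(x\mid y')\,dx\le D\varepsilon^2 .
$$

Thus $\varepsilon$ is an average error per covariate. Independence holds for any learning method if we condition on the first subsample. For methods that treat the covariates separately, it suffices to condition on the responses in that subsample.

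The second subsample is used to recentre the score. For a dyadic cube $J$ of side $h$, let $\Phi_J$ be a fixed orthonormal basis of the polynomials of degree at most $m$ on the unit cube, transported affinely to $J$. Call $J$ *good* if
$$
G_J=\frac1{nh^L}\sum_{Y_i\in J}\Phi_J(Y_i)\Phi_J(Y_i)^\top
$$
has all its eigenvalues in $[1/(2K),2K]$.

Fix a dyadic bandwidth $a\le1$. For $y\in\mathcal Y$, let $J$ be the smallest good cube of side at least $a$ that contains $y$, and let $a(y)$ be its side. The local least squares weights are
$$
w_i(y)=\frac{\Phi_J(y)^\top G_J^{-1}\Phi_J(Y_i)}{n\,a(y)^L}\,\mathbf 1\{Y_i\in J\},
$$
with $w_i(y)=0$ if there is no such cube. The recentred score is
$$
\hat S(x,y)=\hat g_0(y)+\sum_{j=1}^D\Big[\hat g_j(x^j,y)-\sum_iw_i(y)\,\hat g_j(X_i^j,y)\Big].\tag{3}
$$

### 2.3 Prediction of the response

We first locate the response to within a small constant $r$. Let $\mathcal Z\subset\mathcal Y$ be a finite $\gamma$-net, where $\gamma$ is a small constant depending on $r$. For $u,v\in\mathcal Z$, put $\sigma_{juv}=\operatorname{sign}(\hat p_j(\cdot\mid u)-\hat p_j(\cdot\mid v))$. The pilot estimate is
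$$
\tilde y(x)\in\arg\min_{z\in\mathcal Z}\ \max_{u,v\in\mathcal Z}\Big|\frac1D\sum_j\Big(\sigma_{juv}(x^j)-\int\sigma_{juv}\,\hat p_j(\cdot\mid z)\Big)\Big|.\tag{4}
$$

The field $\hat S(x,\cdot)$ need not be a gradient, so it does not directly define a density. We use the identity $1/f(y\mid x)=\int e^{\Lambda(y,y')}dy'$, where $\Lambda(y,y')=\log\{f(y'\mid x)/f(y\mid x)\}$. With $B(y,\rho)$ denoting a ball intersected with $\mathcal Y$, define
$$
\hat\Lambda(y,y')=\int_0^1\hat S\big(x,y+v(y'-y)\big)\cdot(y'-y)\,dv,\qquad
\tilde f(y\mid x)=\Big(\int_{B(y,4r)}e^{\hat\Lambda(y,y')}dy'\Big)^{-1}.
$$
The estimator is the probability density
$$
\hat f(y\mid x)\propto\tilde f(y\mid x)\,\mathbf 1\{|y-\tilde y(x)|\le2r\}.\tag{5}
$$
If this expression is undefined, we use the uniform density.

Finally, order the points of $\mathcal Y$ by decreasing $\hat f(\cdot\mid x)$, breaking ties by the first coordinate. Let $V(x,y)$ be the $\hat f(\cdot\mid x)$-probability of the points that precede $y$. Let $\hat u$ be the $\lceil(1-\alpha)(n+1)\rceil$-th smallest value of $V(X_i,Y_i)$ in the third subsample, or $\sup V$ if this rank exceeds $n$. The prediction region is
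$$
\hat R=\{y:V(X,y)\le\hat u\}.\tag{6}
$$

## 3 Theoretical study of the estimators

### 3.1 The preliminary fit and the recentred score

The statements of this subsection are proved in Appendices A.2–A.4.

**Proposition 1.** *In each case below there is a fit which, given the responses of the first subsample, has accuracy $\varepsilon$ outside an event of probability at most $\varepsilon$:*

1. *in $\mathcal P_D(\mathcal Q)$, with $\varepsilon=\varepsilon_{n,D}\to0$ as $\min(n,D)\to\infty$;*
2. *in $\mathcal H_D$ for $s>1$, with $\varepsilon=Cn^{-(s-1)/(2s+L+d)}$.*

The next three lemmas concern a regular model and a fit of accuracy $\varepsilon$.

**Lemma 1.** $P(|\tilde y(X)-Y|>r)\le C(\varepsilon+e^{-cD})$.

**Lemma 2.** *Suppose $na^L\ge1$. For each $y_0$ there is an event $\mathcal G(y_0)$, determined by the responses of the second subsample, with probability at least $1-Ce^{-cna^L}$ and the following property. Condition on $Y=y_0$ and on responses in $\mathcal G(y_0)$, and write $E_0$ for the conditional expectation. Then*
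$$
(\hat S-S)(X,z)=(\hat g_0-g_0)(z)+\sum_jW_j(z),
$$
*where the processes $W_j$ are independent. For every $z$, they satisfy $E_0e^{|W_j(z)|/C}\le2$ and*
$$
|E_0(\hat S-S)(X,z)|\le C\big\{\varepsilon\sqrt D+Da^s+(\varepsilon+a^{s-1})D|z-y_0|\big\},\tag{7}
$$
$$
\sum_jE_0|W_j(z)|^2\le CD\big\{\varepsilon^2+a^{2s-2}+(na^L)^{-1}\big\}.\tag{8}
$$

Without recentring, the mean error at $z=y_0$ could be of order $D\varepsilon$, whereas the score itself is of order $\sqrt D$. Set
$$
\eta=\varepsilon+a^{s-1}+\sqrt D\,a^s+(na^L)^{-1/2},\qquad\Delta=\hat\Lambda-\Lambda .
$$
Write $t=\sqrt D|y-y_0|$, $t'=\sqrt D|y'-y_0|$ and $\tau=1+t^2+t'^2$. For random variables, $\|\cdot\|_k$ is the $L^k$ norm under $E_0$.

**Lemma 3.** *Let $r$ be small enough. If $\eta\le\eta_0$ and $D\ge D_0$, for suitable constants $\eta_0$ and $D_0$, then*
$$
\|\Delta(y,y')\|_2\le C\eta\tau,\qquad\|e^{\Delta(y,y')}\|_6\le e^{C\eta\tau}\qquad\text{for }|y-y'|\le4r,
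$$
$$
\|f(y\mid X)\|_6\le CD^{L/2}e^{-ct^2}\ \text{ for }y\in\mathcal Y,\qquad\|\tilde f(y\mid X)\|_6\le CD^{L/2}e^{-ct^2}\ \text{ for }y\in B(y_0,3r).
$$

### 3.2 Risk of $\hat f$

The central bound shows that the error of the preliminary fit is not multiplied by any function of $D$.

**Theorem 1 (risk of $\hat f$).** *In a regular model, every fit of accuracy $\varepsilon$ yields*
$$
\operatorname{Risk}(\hat f)\le C(\eta+e^{-cD}).
$$
*In particular, for $a\asymp(ND)^{-1/(2s+L)}$,*
$$
\operatorname{Risk}(\hat f)\le C\Big\{\varepsilon+\Big(\frac{D^{L/(2s)}}N\Big)^{\frac s{2s+L}}+(ND)^{-\frac{s-1}{2s+L}}+e^{-cD}\Big\}.\tag{9}
$$

*Proof.* The risk is at most 2, so we may assume that $\eta$ is small and $D$ is large. Then $\mathcal G(Y)$ fails with probability at most $C\eta$. Condition as in Lemma 2 and omit $X$ from the notation. By the definition of $\tilde f$,
$$
f(y)-\tilde f(y)=\tilde f(y)\Big[\int_{B(y,4r)}f(y')\big(e^{\Delta(y,y')}-1\big)dy'-\int_{\mathcal Y\setminus B(y,4r)}f(y')\,dy'\Big].
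$$
Let $y\in B(y_0,3r)$. In the last integral, $|y'-y_0|\ge r$. In the first, use $|e^\Delta-1|\le|\Delta|(1+e^\Delta)$ and Hölder's inequality with exponents $6,6,2,6$. Lemma 3 gives
$$
E_0|f(y)-\tilde f(y)|\le CD^{L/2}e^{-ct^2}\Big[\int D^{L/2}e^{-ct'^2}\,\eta\tau e^{C\eta\tau}\,dy'+e^{-cD}\Big].
$$
For small $\eta$, the Gaussian factors dominate $\tau e^{C\eta\tau}$. Integrating in $y$, and using Lemma 3 for the tail of $f$, we obtain
$$
E_0\Big[\int_{B(y_0,3r)}|f-\tilde f|+\int_{\mathcal Y\setminus B(y_0,r)}f\Big]\le C(\eta+e^{-cD}).
$$
If $|\tilde y-y_0|\le r$, then $B(y_0,r)\subset B(\tilde y,2r)\subset B(y_0,3r)$. The bracket therefore bounds the $L^1$ distance between $f$ and the right side of (5). Normalizing at most doubles this distance, and Lemma 1 controls the event $|\tilde y-y_0|>r$. For (9), substitute the value of $a$. ∎

### 3.3 Minimax rate

**Theorem 2 (minimax rate).** *Let $s>0$, $K\ge2$ and $0<\kappa\le\kappa_0(L)$, where $\kappa_0(L)$ is a positive constant. Put $\nu=2s+L+d$. For all $N\ge1$ and $D\ge L$,*
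$$
\inf_{\hat f}\sup_{\mathcal H_D}\operatorname{Risk}(\hat f)\asymp\min\{1,\rho_1+\rho_2\},
$$
*where*
$$
\rho_1=\Big(\frac{D^{L/(2s)}}N\Big)^{\frac s{2s+L}},\qquad\rho_2=N^{-s/\nu}\min\big(\sqrt D,\,N^{1/\nu}\big).
$$

The proof is in Appendix A.5. For $s>1$ there are four regimes. With $D_*=N^{2(2s+L+sd)/(L\nu)}$, they are as follows.

| Number of covariates | Minimax risk | Source of the error |
|---|---|---|
| $D\le N^{2/\nu}$ | $\sqrt D\,N^{-s/\nu}$ | estimating all $D$ densities |
| $N^{2/\nu}\le D\le D_*$ | $N^{-(s-1)/\nu}$ | estimating a single score |
| $D_*\le D\le N^{2s/L}$ | $\rho_1$ | one regression with noise $D^{-1/2}$ |
| $D\ge N^{2s/L}$ | $1$ | gaps between the observed responses |

For instance, when $L=d=1$ and $s=2$, the risk is of order $N^{-1/6}$ throughout $N^{1/3}\le D\le N^{7/3}$.

For $s\le1$, the rate reduces to $\min(1,\sqrt DN^{-s/\nu})$. Uniformly consistent estimation is therefore possible exactly when
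$$
N\gg D^{L/(2s)}\quad\text{if }s>1,\qquad\qquad N\gg D^{1+(L+d)/(2s)}\quad\text{if }s\le1 .
$$

## 4 Prediction regions

In this section $s>1$, and statements about $\mathcal H_D$ assume the conditions of Theorem 2. The volume of a set $R$ is written $|R|$.

### 4.1 Regions of oracle size

Let $v_u(x)$ be the least volume of a set of probability $u$ under $f(\cdot\mid x)$. Let $D\to\infty$, with $N=N(D)$. We call a sequence of regions $R$ *efficient* on a class if, uniformly over that class,
$$
P(Y\in R)\ge1-\alpha-o(1),\qquad|R|\le(1+o_P(1))\,v_{1-\alpha}(X).
$$

We need the following Bernstein–von Mises statement, proved in Appendix A.6. Put $I(y)=D^{-1}\sum_j\int g_jg_j^\top(x,y)\,p_j(x\mid y)\,dx$.

**Proposition 2.** *In a regular model, $8\kappa I_L\preceq I(y)\preceq CI_L$. Let $G$ be the Gaussian law with mean $Y+(DI(Y))^{-1}S(X,Y)$ and covariance $(DI(Y))^{-1}$. As $D\to\infty$, the total variation distance between $G$ and $f(\cdot\mid X)$ tends to zero in probability, uniformly over the model.*

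**Theorem 3 (sharp threshold).**

1. *The region (6) satisfies $P(Y\in\hat R)\ge1-\alpha$ for all $N\ge3$, all $D$ and every law of the i.i.d. pairs. Under (1),*
$$E\big|P(Y\in\hat R\mid X,\text{sample})-(1-\alpha)\big|\le\operatorname{Risk}(\hat f)+CN^{-1/2}.$$
2. *If $N/D^{L/(2s)}\to\infty$, this region is efficient on every regular model, using the fit of Proposition 1 and the bandwidth of (9).*
3. *If $N/D^{L/(2s)}\not\to\infty$, no sequence of regions is efficient on $\mathcal H_D$.*

*Proof.* (1) Coverage follows from the exchangeability of the new pair and the third subsample.

Condition on the first two subsamples, and put $e(x)=\frac12\|\hat f(\cdot\mid x)-f(\cdot\mid x)\|_1$. Under $\hat f(\cdot\mid x)$, the variable $V(x,\cdot)$ is uniform. Hence the distribution function of $V(X,Y)$ is within the conditional mean of $e(X)$ of the uniform one. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E|\hat u-(1-\alpha)|\le Ee(X)+Cn^{-1/2}$. The conditional coverage differs from $1-\alpha$ by at most
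$$\xi=e(X)+|\hat u-(1-\alpha)|,$$
which proves the bound.

(2) By Proposition 1 and Theorem 1, $E\xi\to0$ uniformly. Suppose $\xi<\alpha$. A set of $f$-probability $1-\alpha+\xi$ has $\hat f$-probability at least $\hat u$, and $\hat R$ has the least volume among such sets. Thus $|\hat R|\le v_{1-\alpha+\xi}(X)$.

Let $\mathcal E_u$ be the central ellipsoid of probability $u$ for $G$. If the distance in Proposition 2 is $e'$, then $|\mathcal E_{u-e'}|\le v_u(X)\le|\mathcal E_{u+e'}|$. Both $v_{1-\alpha+\xi}(X)$ and $v_{1-\alpha}(X)$ are therefore $(1+o_P(1))|\mathcal E_{1-\alpha}|$.

(3) Pass to a subsequence on which $N/D^{L/(2s)}$ is bounded, and suppose that $R$ is efficient. Write $\mathcal E=\mathcal E_{1-\alpha}$. The volume condition gives $G(R)\le1-\alpha+o_P(1)$. The coverage condition and Proposition 2 give $EG(R)\ge1-\alpha-o(1)$. Hence $G(R)\to1-\alpha$ in probability.

Use coordinates in which $G$ is standard. Let $\varphi$ be its density and $\varphi_0$ the value of $\varphi$ on the boundary of $\mathcal E$. Then
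$$
\int_{R\triangle\mathcal E}|\varphi-\varphi_0|=G(\mathcal E)-G(R)+\varphi_0(|R|-|\mathcal E|)=o_P(1),
$$
so $|R\triangle\mathcal E|/|\mathcal E|\to0$ in probability.

In the original coordinates, choose an ellipsoid $\hat{\mathcal E}$ with rational parameters that minimizes $|R\triangle\hat{\mathcal E}|$ to within $D^{-L}$. Since $|\mathcal E|\asymp D^{-L/2}$, we get $|\hat{\mathcal E}\triangle\mathcal E|/|\mathcal E|\to0$. Ellipsoids that converge in measure to a ball also converge in centre and shape. So the Gaussian law whose central $(1-\alpha)$-ellipsoid is $\hat{\mathcal E}$ approaches $G$ in total variation. This is a uniformly consistent estimator of $f(\cdot\mid X)$, which contradicts Theorem 2. ∎

### 4.2 Minimax radius

Below the threshold, small valid regions still exist.

**Theorem 4 (minimax radius).** *Put $\rho=D^{-1/2}+N^{-s/L}$.*

1. *For every regular model and $\beta>0$, there is a region with coverage at least $1-\alpha$ such that $P(|R|^{1/L}>C_\beta\,\rho)\le\beta$ throughout the model.*
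2. *Every region with coverage at least $1-\alpha$ on $\mathcal H_D$ satisfies $P(|R|^{1/L}\ge c\rho)\ge(1-\alpha)/2$ for some model in $\mathcal H_D$.*

The proof is in Appendix A.7. The term $N^{-s/L}$ is the rate for recovering one smooth function from $N$ *noiseless* random evaluations [11].

## 5 Conclusion and further discussion

Under conditional independence and abundance, inverse regression attains oracle prediction regions in high dimension without a parametric link or a known noise law. The threshold has a simple reading. The spacing of the observed responses, raised to the power $s$, must be negligible compared with the oracle radius $D^{-1/2}$. If a family is regular for every $s$, as Gaussian noise with linear means is, then any positive power of $D$ is a sufficient sample size.

The response is assumed bounded, the tuning uses the constants of the class, and we have not studied numerical performance. Dependence between covariates is allowed only within blocks of fixed size. The minimax rates under weaker abundance, or under dependence across blocks, are not determined here.

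## References

1. D. Chatterjee and S. Bhattacharya. Posterior consistency of Bayesian inverse regression and inverse reference distributions. arXiv:2005.00236, 2020.
2. R. D. Cook, L. Forzani and A. J. Rothman. Estimating sufficient reductions of the predictors in abundant high-dimensional regressions. *Ann. Statist.* 40, 2012.
3. A. Deleforge, F. Forbes and R. Horaud. High-dimensional regression with Gaussian mixtures and partially-latent response variables. *Stat. Comput.* 25, 2015.
4. E. Devijver and E. Perthame. Prediction regions through inverse regression. arXiv:1807.03184, 2018.
5. D. T. Frazier, R. Kelly, C. Drovandi and D. J. Warne. The statistical accuracy of neural posterior and likelihood estimation. Preprint, 2024.
6. D. T. Frazier, G. M. Martin, C. P. Robert and J. Rousseau. Asymptotic properties of approximate Bayesian computation. *Biometrika* 105, 2018.
7. A. R. Gallant and G. Tauchen. Which moments to match? *Econometric Theory* 12, 1996.
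8. I. A. Ibragimov and R. Z. Has'minskii. *Statistical Estimation: Asymptotic Theory.* Springer, 1981.
9. R. Izbicki, G. Shimizu and R. B. Stern. CD-split and HPD-split: efficient conformal regions in high dimensions. *J. Mach. Learn. Res.* 23, 2022.
10. H. Jiang, Y. Wang and Y. Yang. Simulation-based inference via Langevin dynamics with score matching. Preprint, 2025.
11. D. Krieg, E. Novak and M. Sonnleitner. Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.* 91, 2022.
12. K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 1991.
13. M. Li, M. Neykov and S. Balakrishnan. Minimax optimal conditional density estimation under total variation smoothness. *Electron. J. Stat.* 16, 2022.
14. P. McCullagh and R. Tibshirani. A simple method for the adjustment of profile likelihoods. *J. R. Stat. Soc. B* 52, 1990.
15. W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
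16. T. Nguyen, H. D. Nguyen, F. Chamroukhi and F. Forbes. A non-asymptotic approach for model selection via penalization in high-dimensional mixture of experts models. *Electron. J. Stat.* 16, 2022.
17. E. Perthame, F. Forbes and A. Deleforge. Inverse regression approach to robust nonlinear high-to-low dimensional mapping. *J. Multivariate Anal.* 163, 2018.
18. V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World.* Springer, 2005.
19. Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.

## Appendix A: Details for the proofs

### A.1 Preliminary facts

**Weights.** The matrix $EG_J$ has its eigenvalues in $[1/K,K]$. By Bernstein's inequality applied to each entry, a cube of side $h$ fails to be good with probability at most $Ce^{-cnh^L}$. A good cube contains at most $2Knh^L$ responses. Its weights reproduce polynomials of degree at most $m$ and satisfy
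$$
\sum_i|w_i(y)|\le C,\qquad\sum_iw_i(y)^2\le\frac C{nh^L}.\tag{10}
$$
The same bounds hold for $h\nabla w_i$, the gradient being taken within the cube.

**Continuity.** The matrix
$$
\int g_q(x,z)\,g_{q'}(x,z')^\top q''(x\mid y)\,dx\tag{11}
$$
is sequentially continuous in $(q,q',q'',z,z',y)$, for the convergence in (R3). Indeed, the scores converge pointwise, the densities converge in $L^1$ by Scheffé's lemma, and (R1) gives uniform integrability.

### A.2 Proofs of Proposition 1 and Lemma 1

*Proposition 1, part 1.* By (R3), Scheffé's lemma and the Lipschitz bound on $\pi$, the joint densities $\pi q$ form a totally bounded subset of $L^1$. Such a class admits uniformly $L^1$-consistent estimators, each taking finitely many values in the class [19]. Apply one to the pairs $(X_i^j,Y_i)$ for each $j$. Since $\pi\ge1/K$, the resulting conditional densities $\hat p_j\in\mathcal Q$ are uniformly consistent in $L^1(dx\,dy)$. Put $\hat g_j=g_{\hat p_j}$ and $\hat g_0=0$.

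The quantity
$$
\sup_y\|q'(\cdot\mid y)-q(\cdot\mid y)\|_1+\sup_{y,y'}\int|g_{q'}-g_q|^2(x,y)\,q(x\mid y')\,dx
$$
is bounded, and it tends to zero uniformly as $\|q'-q\|_{L^1(dx\,dy)}\to0$. To see this, take convergent subsequences. The two limits agree for almost every $x$ and all $y$, so Scheffé's lemma and the continuity of (11) apply.

Its expectation at $(q,q')=(p_j,\hat p_j)$ is thus at most some $\gamma_n\to0$. Apply Markov's inequality to the average over $j$ of its conditional expectation given the responses. This proves the claim with $\varepsilon^2=C\sqrt{\gamma_n}+K^2/D$.

*Proposition 1, part 2.* Take a dyadic $b\asymp n^{-1/\nu}$, with $\nu=2s+L+d$. Let $\mathcal K_b$ be the kernel of the orthogonal projection onto piecewise polynomials of degree at most $m$ on cubes of side $b$. Using the first subsample and its weights $w_i^b$ on cubes of side $b$, define
$$
\hat p_j(x\mid y)=\sum_iw_i^b(y)\,\mathcal K_b(x,X_i^j),\qquad\hat\pi(y)=\frac1n\sum_i\mathcal K_b(y,Y_i).
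$$
Since $nb^{L+2s}\asymp b^{-d}$, Bernstein's inequality and a union bound give an event of probability at least $1-Cb^s$ on which all these cubes are good and $\|\hat\pi-\pi\|_\infty\le Cb^s$. For $s>1$, we also have $\|\nabla\hat\pi-\nabla\pi\|_\infty\le Cb^{s-1}$ on it. This event depends only on the responses.

Given such responses, polynomial reproduction and Taylor's formula bound the bias of $\hat p_j$ by $Cb^s$. By (10), its variance is at most $C/(nb^{L+d})$. Taking a gradient costs a factor $1/b$. Hence, pointwise,
$$
E|\hat p_j-p_j|^2\le Cb^{2s}\quad(s>0),\qquad E|\nabla_y\hat p_j-\nabla_yp_j|^2\le Cb^{2s-2}\quad(s>1).\tag{12}
$$
Let $\hat g_j$ be the projection of $\nabla_y\hat p_j/\max(\hat p_j,1/K)$ onto a fixed ball containing the values of all true scores. Define $\hat g_0$ likewise. This fit has accuracy $Cb^{s-1}$. ∎

*Lemma 1.* Condition on $Y=y_0$. The net has bounded size. By Markov's inequality, outside an event of probability $C\varepsilon$,
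$$\frac1D\sum_j\|\hat p_j(\cdot\mid z)-p_j(\cdot\mid z)\|_1\le\gamma\qquad\text{for all }z\in\mathcal Z.$$
By Hoeffding's inequality, outside an event of probability $Ce^{-cD}$, every average $D^{-1}\sum_j\sigma_{juv}(X^j)$ is within $\gamma$ of its mean given the fit.

Let $z_0\in\mathcal Z$ be nearest to $y_0$. By (R2), the criterion in (4) is at most $(K+2)\gamma$ at $z_0$, and hence also at $\tilde y$. Taking $(u,v)=(\tilde y,z_0)$ and using the triangle inequality gives
$$\frac1D\sum_j\|p_j(\cdot\mid\tilde y)-p_j(\cdot\mid y_0)\|_1\le3(K+2)\gamma .$$
Since $H^2(p,q)\le\|p-q\|_1$, condition (2) yields $\kappa|\tilde y-y_0|^2\le3(K+2)\gamma$. It suffices to take $\gamma=\kappa r^2/(3K+6)$. ∎

### A.3 Proof of Lemma 2

Let $\mathcal G(y_0)$ be the event that, for every $k\ge0$ with $2^ka\le1$, every dyadic cube of side $2^ka$ meeting $B(y_0,2^{ks}a)$ is good. Its complement has probability at most
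$$\sum_kC2^{ksL}e^{-c2^{kL}na^L}\le Ce^{-cna^L}.$$
On this event the unit cube is good. If $k$ is the least nonnegative integer with $|z-y_0|\le2^{ks}a$, then $a(z)\le2^ka$. Hence
$$
a(z)^s\le C\big(a^s+a^{s-1}|z-y_0|\big)\le Ca^{s-1}.\tag{13}
$$

Fix $z$, and write $e_j=(\hat g_j-g_j)(\cdot,z)$. Because the true score is centred,
$$\mu_j:=\int\hat g_j(x,z)\,p_j(x\mid z)\,dx=\int e_j(x)\,p_j(x\mid z)\,dx .$$
By (3), the stated decomposition holds with $W_j=U_j-U_j'$, where
$$
U_j=e_j(X^j)-\mu_j,\qquad U'_j=\sum_iw_i(z)\,\hat g_j(X_i^j,z)-\mu_j .
$$
These processes are independent across $j$ under the conditioning. The exponential moment bound follows from (R1), Definition 3, (10) and convexity.

Let $\|\cdot\|_{j,z}$ be the norm of $L^2(p_j(\cdot\mid z))$. Given the fit, the mean of $U_j$ is $\int e_j\,\{p_j(\cdot\mid y_0)-p_j(\cdot\mid z)\}$. By (R2), its norm is at most $K|z-y_0|\,\|e_j\|_{j,z}$. Definition 3 and the Cauchy–Schwarz inequality give
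$$
\sum_j|E_0U_j|\le KD\varepsilon|z-y_0|,\qquad\sum_jE_0|U_j|^2\le4D\varepsilon^2 .
$$

Let $T=T_{p_j,z}$. Polynomial reproduction gives $\sum_iw_i(z)T(Y_i)=T(z)=1$. Given the fit, the mean of $U_j'$ is therefore
$$
\sum_iw_i(z)\int\hat g_j(x,z)\Big[\frac{p_j(x\mid Y_i)}{p_j(x\mid z)}-T(Y_i)(x)\Big]p_j(x\mid z)\,dx .
$$
Its norm is at most $Ca(z)^s\|\hat g_j(\cdot,z)\|_{j,z}$. By (10), the variance of $U_j'$ given the fit has expectation at most $C/(na^L)$. Thus
$$|E_0U_j'|\le Ca(z)^s,\qquad E_0|U_j'|^2\le C\{a(z)^{2s}+(na^L)^{-1}\}.$$
Together with (13) and $|\hat g_0-g_0|\le\varepsilon\sqrt D$, these bounds prove (7) and (8). ∎

### A.4 Proof of Lemma 3

**The error $\Delta$.** Put $h=|y'-y|$, so that $\sqrt Dh\le t+t'$. Integrating Lemma 2 along the segment from $y$ to $y'$ writes $\Delta$ as a constant plus $h\sum_j\bar W_j$, with independent scalars $\bar W_j$. By Jensen's inequality,
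$$E_0e^{|\bar W_j|/C}\le2,\qquad\sum_jE_0\bar W_j^2\le CD\eta^2.$$
By (7), $|E_0\Delta|\le C\eta\tau$. Hence $\|\Delta\|_2\le C\eta\tau$.

Let $|\theta|\le24$ and $h\le4r$, with $r$ small. The Cauchy–Schwarz inequality gives $E_0[\bar W_j^2e^{|\theta h\bar W_j|}]\le C\|\bar W_j\|_2$, and $\sum_j\|\bar W_j\|_2\le CD\eta$. Using $e^u\le1+u+u^2e^{|u|}$ and independence, we get
$$
E_0e^{\theta\Delta}\le\exp\{\theta E_0\Delta+C\eta Dh^2\}\le e^{C\eta\tau}.\tag{14}
$$

**The true likelihood ratio.** By (R1) and (R2), $|E_0g_j(X^j,z)|\le C|z-y_0|$. The same computation shows that, for $|\theta|h\le c$,
$$
E_0e^{\theta\Lambda(y,y')}\le\exp\big\{C|\theta|h\big(1+\sqrt D(t+t')\big)+C\theta^2Dh^2\big\}.\tag{15}
$$
Also, by (2),
$$
E_0e^{\Lambda(y_0,y)/2}\le K\prod_j\big\{1-H^2\big(p_j(\cdot\mid y_0),p_j(\cdot\mid y)\big)\big\}\le Ke^{-\kappa t^2}.\tag{16}
$$

**The densities.** Let $y\in B(y_0,3r)$, assume $D^{-1/2}\le r$, and put $F=D^{-L/2}\tilde f(y\mid X)$. The sets $B_1=B(y,D^{-1/2})$ and $B_2=B(y_0,D^{-1/2})$ lie in $B(y,4r)$ and have volume at least $cD^{-L/2}$. For $\theta>0$, convexity of $u\mapsto u^{-\theta}$ gives
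$$
E_0F^\theta\le C_\theta\sup_{y'\in B_k}E_0e^{-\theta\hat\Lambda(y,y')},\qquad k=1,2.
$$
First take $k=1$ and $\theta=12-\frac16$. The Cauchy–Schwarz inequality, (14) and (15) give
$$E_0F^{12-1/6}\le Ce^{Ct+C\eta t^2}.$$
Next take $k=2$ and $\theta=\frac16$, and write $-\hat\Lambda(y,y')=\Lambda(y_0,y)-\Lambda(y_0,y')-\Delta(y,y')$. Hölder's inequality with three equal exponents and (14)–(16) give
$$E_0F^{1/6}\le Ce^{-\kappa t^2/3+C\eta t^2}.$$
Therefore, for small $\eta_0$,
$$E_0F^6\le\big(E_0F^{1/6}\,E_0F^{12-1/6}\big)^{1/2}\le Ce^{-\kappa t^2/12}.$$
For $f$, the argument is the same with $\Delta=0$. The domain of integration is then all of $\mathcal Y$, so no restriction on $y$ is needed. ∎

### A.5 Proof of Theorem 2

**Upper bound.** We may assume that $N$ is large. If $s>1$ and $D>N^{2/\nu}$, combine (9) with Proposition 1. The last two terms of (9) are at most $CN^{-(s-1)/\nu}$.

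Otherwise, it suffices to attain $C\sqrt Db^s$ with $b\asymp N^{-1/\nu}$. Truncate the estimators of Appendix A.2 from below at $1/K$ and normalize them. On the event used there, each has expected squared Hellinger error at most $Cb^{2s}$, by (12). Subadditivity of $H^2$ bounds the expected $L^1$ error of the resulting joint density by $C\sqrt Db^s$. The risk of its conditional density is at most twice that error.

**Models for the lower bound.** Let $\pi$ be uniform and $\psi(x)=x_1-\frac12$. Let $l(j)\in\{1,\dots,L\}$ be congruent to $j$ modulo $L$. We use models of the form
$$
p_j(x\mid y)=1+\tfrac14\phi_{l(j)}(y)\,\psi(x)+\zeta_j(x,y).\tag{17}
$$
Here $\phi-\mathrm{id}$ is $\frac12$-Lipschitz, $\int\zeta_j\,dx=\int\psi\zeta_j\,dx=0$, and both $\phi-\mathrm{id}$ and $\zeta_j$ have small $C^s$ norm. The bounds of Definition 1 then hold with $K=2$.

Given $Y=y$, the bounded variable $48\psi(X^j)$ has mean $\phi_{l(j)}(y)$. Since $|\phi(y)-\phi(y')|\ge|y-y'|/2$, condition (2) holds with some $\kappa_0(L)>0$. Write $p_j^0$ for the model with $\phi=\mathrm{id}$ and $\zeta_j=0$.

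**Reduction.** Let $\ell$ be the largest dyadic number not exceeding $D^{-1/2}$. Given $Y$, draw $Z,Z'$ independently and uniformly from the dyadic cube of side $\ell$ containing $Y$. In both constructions below, $p_j(x\mid\cdot)$ varies by at most $C\ell$ on each such cube. We claim that, uniformly over these models,
$$
P\big(f(Z\mid X)<\lambda D^{L/2}\big)\to0\quad\text{as }\lambda\to0.\tag{18}
$$
Averaging $48\psi(X^j)$ over each residue class estimates $\phi(Y)$ with mean squared error at most $C/D$. So, with probability at least $1-C/M^2$, the response lies in a set determined by $X$ of volume at most $CM^LD^{-L/2}$. This gives
$$P\big(f(Y\mid X)<\lambda D^{L/2}\big)\le C/M^2+C\lambda M^L\qquad\text{for every }M.$$
For $y,z$ in one cube, the product densities satisfy $\int p(x\mid y)^2/p(x\mid z)\,dx\le(1+C/D)^D\le C$. Hence $P((X,Z)\in A)\le CP((X,Y)\in A)^{1/2}$ for every $A$, and (18) follows.

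Now index the models by a vector $\omega$ of independent uniform signs. Draw all $N+1$ pairs from the model $\omega$. Then draw $\omega'$ independently from the posterior of $\omega$ given these pairs. Put $\Gamma(y)=\log\{p_{\omega'}(X\mid y)/p_\omega(X\mid y)\}$.

The vectors $\omega$ and $\omega'$ have the same joint law with the data. Using $|e^u-1|\ge\frac12\min(1,|u|)$ and the triangle inequality, we obtain for any estimator
$$
\begin{aligned}
2\sup\operatorname{Risk}(\hat f)&\ge E\|f_\omega(\cdot\mid X)-f_{\omega'}(\cdot\mid X)\|_1\\
&\ge\tfrac14E\iint f_\omega(y\mid X)f_\omega(y'\mid X)\min\{1,|\Gamma(y)-\Gamma(y')|\}\,dy\,dy'\\
&\ge\tfrac14\ell^{2L}E\big[f_\omega(Z\mid X)f_\omega(Z'\mid X)\min\{1,|\Gamma(Z)-\Gamma(Z')|\}\big].
\end{aligned}
$$
By (18), the risk is at least $c\min(1,\rho)$ as soon as
$$
P\big(|\Gamma(Z)-\Gamma(Z')|\ge c\rho\big)\ge c.\tag{19}
$$
In both constructions, the signs are independent under the posterior. Call a sign *undecided* if its posterior log-odds lies in $[-1,1]$. An undecided sign differs between $\omega$ and $\omega'$ with conditional probability at least $1/4$.

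**The term $\rho_2$.** Let $b$ be the largest dyadic number not exceeding $\frac12N^{-1/\nu}$. If $s<1$, require also $b^s\le\ell$. Put $\delta=c_1b^s$, with $c_1$ small.

Choose smooth functions $\chi_1(x)$ and $\chi(y)$, compactly supported in the open unit cubes. We require $\chi_1\not\equiv0$, $\int\chi_1=\int x_1\chi_1=0$, and $\chi(y)=y_1$ on the central part $[\frac14,\frac34]^L$. Let $\varphi_k$ be the copies of $\chi_1\chi$ on the cubes of side $b$ in $[0,1]^{d+L}$. In (17), take
$$\phi=\mathrm{id},\qquad\zeta_j=\delta\sum_k\omega_{jk}\varphi_k.$$
The variation bound $C\ell$ follows from the Lipschitz property if $s\ge1$, and from $\delta\le\ell$ if $s<1$.

Put $\lambda_{jk}=\operatorname{artanh}(\delta\varphi_k/p_j^0)$. The posterior log-odds of $\omega_{jk}$ is $2\sum_{i\le N+1}\lambda_{jk}(X_i^j,Y_i)$. Given $\omega$, each training term has mean and second moment $O(\delta^2b^{L+d})$, because $\int\varphi_k\,dx=0$. Their sum has second moment at most $Cc_1^2$, and the new pair contributes $O(\delta)$. Let $k_j$ index the cube containing $(X^j,Z)$. Given $\omega$, it is independent of the training data. So $\omega_{jk_j}$ is undecided with probability at least $1-Cc_1^2$.

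We have
$$
\Gamma(Z)-\Gamma(Z')=\sum_{j,k}(\omega'_{jk}-\omega_{jk})\,u_{jk},\qquad u_{jk}=\lambda_{jk}(X^j,Z)-\lambda_{jk}(X^j,Z').
$$
With probability bounded below independently of $c_1$,
$$|u_{jk_j}|\ge c\,\delta\min(1,\ell/b).\tag{20}$$
Indeed, the rescaled $|\chi_1|$ is at least $c$ at $X^j$ with conditional probability at least $c$. Then (20) holds on the following event, which also has probability at least $c$.

- If $\ell>b$, the point $Z$ lies in the central part of its cube of side $b$, and $Z'$ lies in another such cube.
- If $\ell\le b$, both points lie in the central part and $|Z_1-Z_1'|\ge\ell/8$. The rescaled $\chi$ divided by $p_j^0$ then changes by at least $\ell/(9b)-\ell/8\ge c\ell/b$.

Take $c_1$ small. For each $j$, with probability at least $c$, both (20) and $\omega'_{jk_j}\ne\omega_{jk_j}$ hold. Consequently, with probability at least $c$, they hold for at least $cD$ indices $j$.

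Given the data, $Z$, $Z'$ and the absolute differences $|\omega'_{jk}-\omega_{jk}|$, the nonzero differences have independent symmetric signs. The Paley–Zygmund inequality proves (19) with $\rho=\sqrt Db^s\min(1,\ell/b)$. This is at least $c\min(1,\rho_2)$. For $s\le1$ the proof is complete, since $\min(1,\rho_1)\le\rho_2$.

**The term $\rho_1$, for $s>1$.** Let $a$ be the largest dyadic number not exceeding $\min\{(ND)^{-1/(2s+L)},D^{-1/(2s)}\}$. Then $\sqrt Da^s\asymp\min(1,\rho_1)$. If $a<4\ell$, the inequality $a\le N^{-1/\nu}$ gives $\sqrt Da^s\le4\rho_2$, and the previous bound suffices. Assume therefore that $a\ge4\ell$.

Now let $\chi$ be a smooth bump equal to 1 on the central part, with copies $\chi_k$ on the cubes of side $a$. In (17), take
$$\zeta_j=0,\qquad\phi(y)=y+\delta\sum_k\omega_k\chi_k(y)\,(1,0,\dots,0),\qquad\delta=c_1a^s.$$
An observation whose response lies in cube $k$ adds to the log-odds of $\omega_k$ a term with conditional mean and variance $O(D\delta^2)$. Both $D\delta^2$ and $Na^LD\delta^2$ are at most $c_1^2$. So the sign of the cube $k$ containing $Y$ is undecided with probability at least $1-Cc_1^2$.

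With probability bounded below independently of $c_1$, the following three events occur together:

- $Z$ and $Z'$ lie in the central part of cube $k$;
- $|Z_1-Z_1'|\ge\ell/8$;
- $\sum_{l(j)=1}\psi(X^j)^2\ge cD$.

The function $F(v)=\sum_{l(j)=1}\log(1+v\psi(X^j)/4)$ then satisfies $F''\le-cD$ on $[-1,2]$. On the central part, $\Gamma(y)=F(y_1+\delta\omega_k')-F(y_1+\delta\omega_k)$. If $\omega_k'\ne\omega_k$, it follows that $|\Gamma(Z)-\Gamma(Z')|\ge cD\delta\ell$. For small $c_1$, this proves (19) with $\rho=\sqrt Da^s$. ∎

### A.6 Proof of Proposition 2

The upper bound on $I$ follows from (R1). Put $z_v=y+v(z-y)$. Integrating $\nabla_y\sqrt{p_j}$ along this segment gives
$$\sum_jH^2\big(p_j(\cdot\mid y),p_j(\cdot\mid z)\big)\le\frac D8\int_0^1(z-y)^\top I(z_v)(z-y)\,dv.$$
Letting $z\to y$ and using (2), we get $I(y)\succeq8\kappa I_L$.

Condition on $Y=y$. By (R1),
$$
Eg_j(X^j,z)=-\int_0^1\!\!\int g_j(x,z)\,g_j(x,z_v)^\top p_j(x\mid z_v)\,dx\,dv\;(z-y).
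$$
Continuity of (11) and compactness give, uniformly as $|z-y|\to0$,
$$
ES(X,z)=g_0(z)-D\{I(y)+o(1)\}(z-y),\qquad\operatorname{Var}\{S(X,z)-S(X,y)\}=D\cdot o(1).\tag{21}
$$
Hence, in $L^2$ and uniformly over $|u|\le M$,
$$
\Lambda(y,y+u/\sqrt D)=u^\top S(X,y)/\sqrt D-\tfrac12u^\top I(y)u+o(1).
$$
The exponentials of $\Lambda$ and of this quadratic expression are bounded in $L^2$, by (15) and (R1). Their difference therefore tends to zero in mean, also after integration over $|u|\le M$.

Outside this ball, $f(\cdot\mid X)$ has small mass for large $M$, by the bound on $f$ in Lemma 3, which does not involve the fit. So does $G$, since $S(X,y)=O_P(\sqrt D)$. Finally, $Y$ is farther than $M/\sqrt D$ from the boundary with probability tending to one. Normalize, let $D\to\infty$, and then let $M\to\infty$. ∎

### A.7 Proof of Theorem 4

**Upper bound.** We may assume that $N$ and $D$ exceed a constant depending on $\beta$, since otherwise $R=\mathcal Y$ suffices. Use the fit of Proposition 1. Take a large constant $M$ and a dyadic $a$ with $M\le na^L<2^LM$. Put $\bar\rho=D^{-1/2}+a^s$. Apply the calibration (6) to
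$$V(x,y)=\begin{cases}|\hat S(x,y)|&\text{if }|y-\tilde y(x)|\le r,\\ \infty&\text{otherwise.}\end{cases}$$
Coverage again follows from exchangeability.

The probability that the fit, the pilot or $\mathcal G(Y)$ fails is arbitrarily small for large $M$, $N$ and $D$. Lemma 2 gives $E_0|\hat S(X,y_0)|\le CD\bar\rho$, with $C$ independent of $M$. We can therefore ensure that $P(V(X,Y)>MD\bar\rho)\le\alpha\beta/4$. The event $\hat u>MD\bar\rho$ requires at least $\alpha n/2$ calibration values above this level. By Markov's inequality, it has probability at most $\beta/2$.

For small $r$ and $|y-y_0|\le2r$, (7) and (21) give
$$|E_0\hat S(X,y)|\ge cD|y-y_0|-CD\bar\rho.$$
Moreover, $\hat S-E_0\hat S$ is a sum of $D$ independent centred vectors with bounded exponential moments, so its $L^{2L}$ norm is at most $C\sqrt D$. The conditional probability that $|\hat S(X,y)|\le MD\bar\rho$ is thus at most $C_M(1+|y-y_0|/\bar\rho)^{-2L}$.

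Integrating, the set of such $y\in B(y_0,2r)$ has expected volume at most $C_M\bar\rho^L$. It contains $R$ when the pilot succeeds and $\hat u\le MD\bar\rho$. Markov's inequality concludes, since $\bar\rho\le C_M\rho$.

**Lower bound.** In the model $(p_j^0)$, we have $Ef(Y\mid X)\le CD^{L/2}$. This follows from Lemma 3 for large $D$, and from the bounds on the densities otherwise. Hence, for every $M$ and $v$,
$$P(Y\in R,\ |R|\le v)\le C/M+MD^{L/2}v .$$
Taking $M$ large and $v=cD^{-L/2}$ gives the term $D^{-1/2}$.

For the other term, put $\beta=(1-\alpha)/8$. Take a dyadic $a\asymp N^{-1/L}$ with $Na^L\le\beta$, and a smooth bump $\chi$ equal to 1 on a set of volume at least $1-\beta$. In (17), take
$$\zeta_j=0,\qquad\phi(y)=y+\delta\sum_k\omega_k\chi_k(y),\qquad\delta=c_1a^s,$$
where the $\omega_k$ are now independent and uniform on $[-1,1]^L$.

Let $\mathcal A$ be the event that $Y$ lies in the flat part of its cube $k$ and that this cube contains no training response. Then $P(\mathcal A^c)\le2\beta$. When cube $k$ contains no training response, the training data are independent of $\omega_k$. On the flat part, the law of $X$ depends on $(Y,\omega_k)$ only through $U=Y+\delta\omega_k$.

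Change variables from $(Y,\omega_k)$ to $(Y,U)$. The joint density is at most $(2\delta)^{-L}$, and $U$ ranges over a set of volume at most $(3a)^L$. Integrating first over $Y\in R$, and then summing over the $a^{-L}$ cubes, gives
$$
P(\mathcal A,\ Y\in R,\ |R|\le v)\le(3/2)^Lv\,\delta^{-L}.
$$
For $v=c\delta^L$, this is at most $2\beta$. The coverage condition then forces $P(|R|>v)\ge1-\alpha-4\beta=(1-\alpha)/2$ on average over $\omega$, and hence for some $\omega$. Since $\delta\asymp N^{-s/L}$, the proof is complete. ∎

## Appendix B: Illustration for a univariate response

This appendix is explanatory and is not used in the proofs. Let $L=1$ and $X=\mu(Y)+e$, with standard Gaussian noise in $\mathbb R^D$. A preliminary curve $\hat\mu$ gives the scores $\hat g_j(x,y)=\hat\mu_j'(y)(x-\hat\mu_j(y))$. Since the weights sum to one, (3) becomes
$$
\hat S(x,y)=\hat g_0(y)+\Big\langle\hat\mu'(y),\ x-\sum_iw_i(y)X_i\Big\rangle .
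$$
The first subsample supplies only the direction of the curve. Its position is supplied by the $k\asymp Na$ observations of the second subsample nearest to $y$.

Their weighted average estimates $\mu(y)$ poorly, with a Euclidean error of order $\sqrt{D/k}$. Only one projection of this error enters $\hat S$, however, and it moves the prediction by about $(Dk)^{-1/2}$. The interpolation bias moves it by about $(k/N)^s$. Both are negligible compared with the oracle width $D^{-1/2}$ when $1\ll k\ll ND^{-1/(2s)}$. Such a $k$ exists exactly when $N\gg D^{1/(2s)}$.
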